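\documentclass[12pt, reqno]{amsart}

\usepackage{amssymb, amsmath, fullpage}
\usepackage[colorlinks, citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\qede}{\hfill $\diamond$}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\scl}{\operatorname{scl}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Convex analysis in noncommutative groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Call a real-valued function $f$ on a group convex if $mf(x)\le f(y_1)+\dots+f(y_m)$ whenever $x^m=y_1\cdots y_m$. We prove that, on every group, such a function is the pullback under a homomorphism of a convex function on a vector space. This extends Polymath's theorem on homogeneous length functions to convex functions of arbitrary growth. If the inequalities hold up to an error $m\eps$, then $f$ is within $\eps$ of a supremum of functions $q+\alpha$, with $\alpha$ constant and $q$ a homogeneous quasimorphism of defect at most $\eps$. Both bounds are best possible. We also obtain sandwich and Fenchel duality theorems on semidivisible noncommutative groups, provided one of the two functions is real-valued.
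\end{abstract}

\maketitle

\section*{Part I: Convexity and commutators}

\section{Introduction}

Jensen's inequality with equal weights can be written without scalars. In a group $G$, written multiplicatively, it reads
\begin{align}\label{jensen}
x^m=y_1\cdots y_m \quad\Longrightarrow\quad f(x)\le \frac1m\sum_{i=1}^mf(y_i).
\end{align}
Borwein and Giladi~\cite{BG18} take this as the definition of a convex function on a \emph{commutative} group or semigroup, and study how much of classical convex analysis~\cite{Roc70} remains. Condition~\eqref{jensen} makes sense in every group. However, the usual proofs of separation and duality theorems rearrange the terms of a sum, and it is not even clear that a function satisfying~\eqref{jensen} has an affine minorant. In this paper we determine all real-valued solutions of~\eqref{jensen} on all groups, and we describe its approximate solutions up to a bounded error.

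The closest earlier results concern subadditive functions. The interpolation theorems of Mazur and Orlicz~\cite{MO53} and Kaufman~\cite{Kau66} have versions under amenability or weak commutativity hypotheses; see~\cite{GK91}. With no hypothesis on the group, Polymath~\cite[Proposition 2.1]{Pol18} proved that if $\ell:G\to\R$ satisfies
\begin{align}\label{polymath}
\ell(xy)\le\ell(x)+\ell(y),\qquad \ell(x^2)\ge2\ell(x)-\eps,
\end{align}
then $\ell\le5\eps$ on commutators. For $\eps=0$ this shows that every homogeneous length function on a group comes from a norm on a Banach space. For $\eps>0$, a structure theorem is given in~\cite[Theorem 4.4]{Pol18} for groups whose stable commutator length vanishes. Other notions of convexity have also been considered on noncommutative groups. Convexity along horizontal lines in the Heisenberg group is studied in~\cite{LMS04}, and in~\cite[Section 6]{SHB24} convex functions on a group are \emph{defined} as suprema of continuous affine functions.

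Our first result is that convexity alone forces commutativity. On any group, a real-valued function satisfying~\eqref{jensen} is constant on the cosets of the commutator subgroup (Theorem~\ref{thm comm}). In fact it is the pullback of a convex function on a vector space (Corollary~\ref{cor structure}). We assume no subadditivity, homogeneity or growth bound for the function, and no divisibility for the group.

Our second result allows an error $\eps$ on the right side of~\eqref{jensen}, the same for all $m$. The commutator subgroup then matters again, and the role of linear functionals passes to homogeneous quasimorphisms. We show that for every such real-valued $f$ and every $x\in G$ there is a homogeneous quasimorphism $q$, of defect at most $\eps$, with
\begin{align}\label{subgrad}
f(y)\ge f(x)+q(y)-q(x)-\eps,\qquad y\in G
\end{align}
(Theorem~\ref{thm subgrad}). Neither the bound on the defect nor the error in~\eqref{subgrad} can be lowered. In the special case~\eqref{polymath}, this gives a structure theorem on every group and replaces the constant $5$ by its optimal value~$2$.

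Section~\ref{sec basics} contains the definitions. The main estimate is proved in Section~\ref{sec comm}. Its first two steps are convex counterparts of lemmas in~\cite{Pol18}. The argument in that paper ends with a random walk, which is controlled by the linear growth of a subadditive function. A convex function may grow arbitrarily fast, so we proceed differently. We show that it is bounded above on every finite product of conjugacy classes, and then take a supremum over such a product's suitably chosen subset, into which any number of commutators can be absorbed. Section~\ref{sec examples} shows that the conclusion fails for monoids, for functions taking the value $+\infty$, and when~\eqref{jensen} is imposed only for bounded $m$.

Part II is about duality. Section~\ref{sec interpolate} proves an interpolation theorem on arbitrary groups. Section~\ref{sec duality} deduces~\eqref{subgrad} and, on semidivisible groups with one function real-valued, Fenchel duality. Section~\ref{sec scl} gives applications to stability and to subadditive functions.

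\section{Convex basics}\label{sec basics}

Throughout, $G$ is a group with identity $1$, $\N=\{1,2,\dots\}$, and $\eps,\delta\ge0$. We write $[a,b]=aba^{-1}b^{-1}$, and $[G,G]$ for the commutator subgroup. Inverses and conjugates of commutators are commutators. A \emph{class function} is a function which is constant on conjugacy classes.

\subsection{Convexity in groups}

\begin{definition}[Convex set]
A set $C\subseteq G$ is convex if $x\in C$ whenever $x^m=y_1\cdots y_m$ with $m\in\N$ and $y_1,\dots,y_m\in C$.
\end{definition}

\begin{definition}[$\eps$-convex function]\label{def convex}
A function $f:G\to(-\infty,\infty]$ is $\eps$-convex if for all $m\in\N$ and all $x,y_1,\dots,y_m\in G$ with $x^m=y_1\cdots y_m$,
\begin{align}\label{eps convex}
mf(x)\le\sum_{i=1}^mf(y_i)+m\eps.
\end{align}
It is convex if it is $0$-convex. A function $g$ is $\eps$-concave if $-g$ is $\eps$-convex.
\end{definition}

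The $y_i$ may repeat, so for commutative $G$ and $\eps=0$ these are the definitions of~\cite{BG18}.

\begin{remark}
The error $\eps$ is required to be independent of $m$. Hyers and Ulam~\cite{HU52} impose approximate convexity only on pairs of points, with real weights. By their theorem, on $\R^d$ their condition implies ours, with $\eps$ multiplied by a constant depending on $d$. \qede
\end{remark}

\begin{definition}[Semidivisible group]
A group is semidivisible if, for some prime $p$, each of its elements is a $p$-th power. Each element is then a $p^l$-th power for all $l\in\N$.
\end{definition}

\subsection{Quasimorphisms}

\begin{definition}[Homogeneous quasimorphism]
A function $q:G\to\R$ is a homogeneous quasimorphism of defect at most $\eps$ if
\begin{align*}
q(x^n)=nq(x),\qquad |q(xy)-q(x)-q(y)|\le\eps
\end{align*}
for all $x,y\in G$ and $n\in\Z$. The set of these functions is denoted by $Q_\eps(G)$. A function $q+\alpha$ with $q\in Q_\eps(G)$ and $\alpha\in\R$ is called $\eps$-affine, or affine if $\eps=0$.
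\end{definition}

Thus $Q_0(G)$ is the space of homomorphisms $G\to\R$. See~\cite{Cal09} for background. Taking powers shows that if $q,q'$ are homogeneous quasimorphisms, then
\begin{align}\label{bounded diff}
q-q' \text{ is bounded above}\quad\Longrightarrow\quad q=q'.
\end{align}

\begin{prop}\label{prop easy}
The pointwise supremum of a nonempty family of $\eps$-affine functions is $\eps$-convex.
\end{prop}

\begin{proof}
If $q\in Q_\eps(G)$ and $x^m=y_1\cdots y_m$, then $mq(x)\le\sum_iq(y_i)+(m-1)\eps$. Inequality~\eqref{eps convex} is preserved by adding constants and taking suprema.
\end{proof}

We also need the following standard fact; compare~\cite[Section 2.2]{Cal09}.

\begin{prop}[Powers of a product]\label{prop powers}
For $u,v\in G$ and $N\in\N$, the element $u^Nv^N(uv)^{-N}$ is a product of $\lfloor N/2\rfloor$ commutators.
\end{prop}

\begin{proof}
The identity $xzy=[xz,yz]\,yzx$ shows that exchanging any two letters of a word multiplies its value on the left by one commutator. Among the first $N$ letters of $(uv)^N$ there are $\lfloor N/2\rfloor$ letters $v$. Exchanging them with the letters $u$ among the last $N$ gives $u^Nv^N$.
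\end{proof}

\section{The commutator estimate}\label{sec comm}

We first reduce to class functions. The next two propositions correspond to~\cite[Lemmas 2.8 and 2.10]{Pol18}. Without a triangle inequality, each must be derived from a factorisation of an $m$-th power into exactly $m$ factors.

\begin{prop}[Conjugation]\label{prop class}
Assume that $f:G\to\R$ is $\eps$-convex. Then
\begin{align*}
F(x)=\sup_{t\in G}f(txt^{-1})
\end{align*}
is an $\eps$-convex class function, and $f\le F\le f+\eps$.
\end{prop}

\begin{proof}
For $m\ge2$ we have $(txt^{-1})^m=(tx)\,x^{m-2}\,(xt^{-1})$, and so
\begin{align*}
mf(txt^{-1})\le f(tx)+(m-2)f(x)+f(xt^{-1})+m\eps.
\end{align*}
Dividing by $m$ and letting $m\to\infty$ gives $F\le f+\eps$. Clearly $F$ is a class function and $F\ge f$. If $x^m=y_1\cdots y_m$, then conjugating this relation by $t$ gives $mf(txt^{-1})\le\sum_iF(y_i)+m\eps$. Hence $F$ is $\eps$-convex.
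\end{proof}

The next inequality compares the value at $w$ with the values after a step backwards and a step forwards. The directions of the two steps need only be conjugate.

\begin{prop}[Three-point inequality]\label{prop three}
Assume that $F:G\to\R$ is an $\eps$-convex class function, and that $g,h\in G$ are conjugate. Then for all $w\in G$ and $r\in\N$,
\begin{align}\label{three}
(r+1)F(w)\le rF(wg^{-1})+F(wh^r)+(r+1)\eps.
\end{align}
\end{prop}

\begin{proof}
For any $u,v\in G$, the element $u^nv^n$ is a product of $n$ conjugates of $uv$. This follows by induction from
\begin{align*}
u^nv^n=\big(u^{n-1}(uv)u^{1-n}\big)\,u^{n-1}v^{n-1}.
\end{align*}
Write $h=tgt^{-1}$. For every $n\in\N$,
\begin{align*}
w^{(r+1)n+3}=\big(w^{rn}g^{-rn}\big)\cdot\big(g^{rn}tg^{-rn}\big)\cdot t^{-1}\cdot\big(h^{rn}w^n\big)\cdot w^3.
\end{align*}
Here $w^{rn}g^{-rn}$ is a product of $rn$ conjugates of $wg^{-1}$. Likewise $h^{rn}w^n$ is a product of $n$ conjugates of $h^rw$, which is conjugate to $wh^r$. Counting each of the other three terms as one factor, we have exactly $(r+1)n+3$ factors. Therefore
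\begin{align*}
\big((r+1)n+3\big)\big(F(w)-\eps\big)\le rnF(wg^{-1})+nF(wh^r)+F(t)+F(t^{-1})+F(w^3).
\end{align*}
Divide by $n$ and let $n\to\infty$.
\end{proof}

\begin{prop}[Automatic boundedness]\label{prop bounded}
Assume that $F:G\to\R$ is an $\eps$-convex class function, and that $K_1,\dots,K_s$ are conjugacy classes. Then $F$ is bounded above on $K_1\cdots K_s$.
\end{prop}

\begin{proof}
Given $u,v,w\in G$, put $g=w^{-1}(u^{-1}v)w$ and $h=(vw)^{-1}(u^{-1}v)(vw)$. These elements are conjugate, and $(uvw)g^{-1}=u^2w$, $(uvw)h=v^2w$. By~\eqref{three} with $r=1$,
\begin{align}\label{squares}
2F(uvw)\le F(u^2w)+F(v^2w)+2\eps.
\end{align}
Now use induction on $s$, the case $s=1$ being trivial. Let $u\in K_1$, $v\in K_2$ and $w\in K_3\cdots K_s$, where $w=1$ if $s=2$. The squares of the elements of a conjugacy class form a conjugacy class. Thus each of $u^2w$ and $v^2w$ lies in a fixed product of $s-1$ classes, and the right side of~\eqref{squares} is bounded above.
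\end{proof}

\begin{thm}[Convexity forces commutativity]\label{thm comm}
Assume that $G$ is a group and $f:G\to\R$ is $\eps$-convex. If $c$ is a product of $k$ commutators, then
\begin{align}\label{comm estimate}
f(wc)\le f(w)+(2k+2)\eps,\qquad w\in G.
\end{align}
In particular, every real-valued convex function on $G$ is constant on the cosets of $[G,G]$.
\end{thm}

\begin{proof}
Let $F$ be as in Proposition~\ref{prop class}. Write $c=c_1\cdots c_k$ with $c_j=[a_j,b_j]$, and define
\begin{align*}
B=\Big\{[a_1,b_1^{l_1}]\cdots[a_k,b_k^{l_k}]~\Big|~l_1,\dots,l_k\in\N\cup\{0\}\Big\},\qquad M(u)=\sup_{z\in B}F(uz).
\end{align*}
Each $[a_j,b_j^l]$ is the product of $a_j$ and a conjugate of $a_j^{-1}$. Hence $uB$ lies in a product of $2k+1$ conjugacy classes, and $M(u)<\infty$ by Proposition~\ref{prop bounded}. Also $F(u)\le M(u)$, since $1\in B$.

Fix $u\in G$ and $1\le j\le k$. Given $z\in B$, let $z'\in B$ be obtained by increasing the exponent $l_j$ by one. Since
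\begin{align*}
[a,b^{l+1}]=[a,b^l]\cdot b^l[a,b]b^{-l},
\end{align*}
we have $z'=zh$ for a conjugate $h$ of $c_j$. Apply~\eqref{three} at the point $uc_jz$, with this $h$, with $g=z^{-1}c_jz$, and with $r=1$. We get
\begin{align*}
2F(uc_jz)\le F(uz)+F(uc_jz')+2\eps\le M(u)+M(uc_j)+2\eps.
\end{align*}
Take the supremum over $z\in B$ and subtract the finite number $M(uc_j)$ from both sides. This gives
\begin{align}\label{M step}
M(uc_j)\le M(u)+2\eps.
\end{align}

Let $N\ge2$. Using~\eqref{M step} $kN$ times, we obtain $F(wc^N)\le M(w)+2kN\eps$. Now apply~\eqref{three} at the point $wc$, with $g=h=c$ and $r=N-1$:
\begin{align*}
NF(wc)\le(N-1)F(w)+F(wc^N)+N\eps\le(N-1)F(w)+M(w)+(2k+1)N\eps.
\end{align*}
Dividing by $N$ and letting $N\to\infty$ yields $F(wc)\le F(w)+(2k+1)\eps$. Since $f\le F\le f+\eps$, this proves~\eqref{comm estimate}. For the last assertion, apply~\eqref{comm estimate} with $\eps=0$ to the pairs $(w,c)$ and $(wc,c^{-1})$.
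\end{proof}

\begin{remark}[Convex operators]
The last assertion of Theorem~\ref{thm comm} also holds for convex maps from $G$ into the symmetric matrices with the semidefinite order. Indeed, each function $x\mapsto\langle f(x)v,v\rangle$ is then convex and real-valued. \qede
\end{remark}

\section{Examples}\label{sec examples}

The following examples show that the hypotheses of Theorem~\ref{thm comm} are needed.

\begin{example}[A noncommutative ceiling]\label{ex circle}
Let $G$ be the group of increasing homeomorphisms of $\R$ which commute with $s\mapsto s+1$, and let $\kappa(x)=\lceil x(0)\rceil$. For integers $k,l$, the inequalities $x(0)\le k$ and $y(0)\le l$ imply $xy(0)\le k+l$. The same is true with $>$ in place of $\le$. Hence $\kappa$ is subadditive and $\kappa(x^m)>m(\kappa(x)-1)$. It follows that
\begin{align*}
x^m=y_1\cdots y_m\quad\Longrightarrow\quad\kappa(x)<1+\frac1m\sum_{i=1}^m\kappa(y_i).
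\end{align*}
Thus $\kappa$ is $1$-convex. Since it takes integer values, its sublevel sets are convex, and $G$ is an increasing union of proper convex subsets.

On the other hand $G=[G,G]$; see~\cite{EHN81}. By Theorem~\ref{thm comm}, every real-valued convex function on $G$ is constant. So the theorem does not extend to functions with convex sublevel sets. Nor does it extend to convex functions taking the value $+\infty$, as the indicator functions of these sets show. \qede
\end{example}

\begin{example}[Heisenberg group]\label{ex heis}
No bounded range of $m$ suffices in~\eqref{jensen}. Let $G=\Z^2\times\Z$ with the product $(v,s)(v',s')=(v+v',s+s'+\det(v,v'))$. For $M\in\N$, put
\begin{align*}
f(v,s)=s+M(1+|v|^2)^2.
\end{align*}
Assume that $(v,s)^m$ is the product of the elements $(v+h_i,s_i)$, $1\le i\le m$. Then $\sum_ih_i=0$. Since $|h_i|\le|h_i|^2$ for integer vectors,
\begin{align*}
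ms-\sum_is_i=\sum_{i<j}\big(\det(v,h_j-h_i)+\det(h_i,h_j)\big)\le m(1+|v|)\sum_i|h_i|^2.
\end{align*}
Also, by the convexity of the square,
\begin{align*}
\sum_i(1+|v+h_i|^2)^2-m(1+|v|^2)^2\ge2(1+|v|^2)\sum_i|h_i|^2\ge(1+|v|)\sum_i|h_i|^2.
\end{align*}
So $f$ satisfies~\eqref{jensen} for all $m\le M$. Yet it is unbounded on $[G,G]=\{0\}\times2\Z$. \qede
\end{example}

\begin{example}[Traces]
The case $m=2$ does not suffice even for class functions. Let $G\subseteq SL_2(\Z)$ be generated by
$a=\left[\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right]$ and $b=\left[\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right]$.
All traces in $G$ are congruent to $2$ modulo $4$. If $x^2=yz$, then $y=xh$ and $z=h^{-1}x$ for some $h\in G$, and $\tr y+\tr z=\tr x\,\tr h$. Since $|\tr h|\ge2$, we get $2|\tr x|\le|\tr y|+|\tr z|$. However, $\tr[a,b]=18$, while the identity has trace $2$. \qede
\end{example}

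\begin{example}[Free monoid]
On the words in three letters $a,b,c$, let $f(w)=|w|^2+\chi(w)$. Here $|w|$ is the length of $w$, and $\chi$ equals $1$ on $abc$, $bca$, $cab$ and $0$ elsewhere. If $x^m=y_1\cdots y_m$, then
\begin{align*}
\sum_{i=1}^mf(y_i)-mf(x)=\sum_{i=1}^m\Big((|y_i|-|x|)^2+\chi(y_i)-\chi(x)\Big).
\end{align*}
Each term is nonnegative, because $\chi(x)=1$ and $|y_i|=3$ force $\chi(y_i)=1$. So $f$ is convex and real-valued, but $f(abc)\ne f(bac)$. Thus convexity does not force commutativity in monoids. \qede
\end{example}

\section*{Part II: Duality}

\section{Interpolation by quasimorphisms}\label{sec interpolate}

The following theorem is of Mazur--Orlicz type, and all our remaining results are deduced from it. The passage from linear inequalities to commutators in its proof is modelled on Bavard's duality theorem~\cite{Bav91}. The factor $2$ in front of $k$ in~\eqref{comm estimate} cancels the factor $\frac12$ in Proposition~\ref{prop powers}, so nothing is lost in the defect.

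\begin{thm}[Interpolation on arbitrary groups]\label{thm interpolate}
Assume that $G$ is a group, $f:G\to\R$ is $\eps$-convex, and $g:G\to[-\infty,\infty)$ is not identically $-\infty$. Assume also that for infinitely many $m\in\N$,
\begin{align}\label{MO}
x_1\cdots x_m=y_1\cdots y_m\quad\Longrightarrow\quad\sum_{i=1}^mg(x_i)\le\sum_{i=1}^mf(y_i).
\end{align}
Then there is an $\eps$-affine function $a$ with $g\le a\le f$.
\end{thm}

\begin{proof}
Fix $x_0\in G$ with $g(x_0)$ finite. First, \eqref{MO} holds for every $m$. Indeed, let $m'=nm+r$ with $0\le r<m$ be a length for which it holds. Repeat a relation of length $m$ a total of $n$ times, and append $r$ copies of $x_0$ to both sides. This gives
\begin{align*}
n\sum_{i=1}^mg(x_i)+rg(x_0)\le n\sum_{i=1}^mf(y_i)+rf(x_0),
\end{align*}
and we divide by $n$ and let $m'\to\infty$. Next, assume that $c$ is a product of $k$ commutators. Applying~\eqref{MO} with $y_mc$ in place of $y_m$, and then Theorem~\ref{thm comm}, we get
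\begin{align}\label{MO comm}
x_1\cdots x_m=y_1\cdots y_m\,c\quad\Longrightarrow\quad\sum_{i=1}^mg(x_i)\le\sum_{i=1}^mf(y_i)+(2k+2)\eps.
\end{align}

Consider the following system of linear inequalities in the real unknowns $\alpha$ and $q(h)$, $h\in G$:
\begin{equation}\label{system}
\begin{aligned}
q(y)+\alpha&\le f(y), && y\in G,\\
-q(x)-\alpha&\le-g(x), && x\in G,~g(x)>-\infty,\\
q(uv)-q(u)-q(v)&\le\eps, && u,v\in G,\\
\sigma\big(q(w^n)-nq(w)\big)&\le0, && w\in G,~n\in\Z,~\sigma=\pm1.
\end{aligned}
\end{equation}
If $(q,\alpha)$ is a solution, then $q$ is homogeneous. The third line for the pair $(v^{-1},u^{-1})$ then gives $q(uv)-q(u)-q(v)\ge-\eps$. So $q\in Q_\eps(G)$, and $a=q+\alpha$ is as required.

Put $\alpha_0=2g(x_0)-f(x_0^2)$. Each of the bounds
\begin{align*}
\alpha_0\le\alpha\le f(1),\qquad\alpha_0-f(h^{-1})\le q(h)\le f(h)-\alpha_0
\end{align*}
follows from finitely many inequalities in~\eqref{system}. By Tychonoff's theorem, it is therefore enough to show that every finite subsystem of~\eqref{system} is solvable.

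Assume that some finite subsystem is not. By Farkas' lemma, a nonnegative combination of its inequalities has left side identically zero and right side negative. The left sides have integer coefficients, so the multipliers which annihilate them form a cone generated by integer vectors. We may thus take the multipliers to be integers. List the inequalities with multiplicity. Since $\alpha$ cancels, the first two types occur equally often. We obtain elements $x_1,\dots,x_m$ and $y_1,\dots,y_m$, pairs $(u_j,v_j)$ for $1\le j\le J$, and finitely many triples $(w_l,n_l,\sigma_l)$, such that the corresponding left sides add up to zero and
\begin{align}\label{farkas}
\sum_{i=1}^mf(y_i)+J\eps<\sum_{i=1}^mg(x_i).
\end{align}
In particular $m\ge1$.

In the free group with basis $\{e_h\mid h\in G\}$, consider the word
\begin{align*}
W=(e_{y_1}\cdots e_{y_m})^{-1}\,e_{x_1}\cdots e_{x_m}\prod_{j=1}^J\big(e_{u_j}e_{v_j}e_{u_jv_j}^{-1}\big)\prod_l\big(e_{w_l^{n_l}}\,e_{w_l}^{-n_l}\big)^{-\sigma_l}.
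\end{align*}
The exponent sum of $e_h$ in $W$ is minus the coefficient of $q(h)$ in the sum of the left sides, and so it is zero. Hence $W$ is a product of some number $L$ of commutators.

For $N\in\N$, apply the homomorphism from the free group to $G$ which sends $e_h$ to $h^N$. The last product in $W$ is sent to $1$. By Proposition~\ref{prop powers}, the product over $j$ is sent to a product of at most $JN/2$ commutators. Therefore
\begin{align*}
x_1^N\cdots x_m^N=y_1^N\cdots y_m^N\,c,
\end{align*}
where $c$ is a product of at most $L+JN/2$ commutators. Regard this as a relation with $mN$ factors $x_i$ and $mN$ factors $y_i$. Then~\eqref{MO comm} gives
\begin{align*}
N\sum_{i=1}^mg(x_i)\le N\sum_{i=1}^mf(y_i)+(JN+2L+2)\eps.
\end{align*}
As $L$ does not depend on $N$, this contradicts~\eqref{farkas} for large $N$.
\end{proof}

\begin{remark}
For $\eps=0$, condition~\eqref{MO} is also necessary, since an affine function has the same sum over the $x_i$ as over the $y_i$. \qede
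\end{remark}

On a semidivisible group, \eqref{MO} follows from a pointwise inequality.

\begin{cor}[Sandwich theorem]\label{cor sandwich}
Assume that $G$ is semidivisible, $f:G\to\R$ is $\eps$-convex, and $g:G\to[-\infty,\infty)$ is $\delta$-concave and not identically $-\infty$. If $g\le f$, then there is an $\eps$-affine function $a$ with $g-\delta-\eps\le a\le f$.
\end{cor}

\begin{proof}
Let $m=p^l$, where every element of $G$ is a $p$-th power. If $x_1\cdots x_m=y_1\cdots y_m$, write this element as $z^m$. Then
\begin{align*}
\sum_{i=1}^mg(x_i)-m\delta\le mg(z)\le mf(z)\le\sum_{i=1}^mf(y_i)+m\eps.
\end{align*}
Apply Theorem~\ref{thm interpolate} to $f$ and $g-\delta-\eps$.
\end{proof}

Semidivisibility cannot simply be omitted here. A counterexample on $\Z^2$ is given in~\cite[Section 4]{BG18}.

\section{Subgradients and Fenchel duality}\label{sec duality}

\subsection{Subgradients}

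No divisibility is needed to support a function at a single point.

\begin{thm}[Subgradient theorem]\label{thm subgrad}
Assume that $G$ is a group and $f:G\to\R$ is $\eps$-convex. Then for every $x\in G$ there is $q\in Q_\eps(G)$ such that
\begin{align*}
f(y)\ge f(x)+q(y)-q(x)-\eps,\qquad y\in G.
\end{align*}
Consequently, the supremum $\hat f$ of the $\eps$-affine minorants of $f$ satisfies $f-\eps\le\hat f\le f$.
\end{thm}

\begin{proof}
Let $g$ equal $f(x)-\eps$ at $x$ and $-\infty$ elsewhere. Then~\eqref{MO} is exactly~\eqref{eps convex}. Theorem~\ref{thm interpolate} gives $q\in Q_\eps(G)$ and $\alpha\in\R$ with $q+\alpha\le f$ and $q(x)+\alpha\ge f(x)-\eps$. Both assertions follow.
\end{proof}

Conversely, by Proposition~\ref{prop easy}, any function at bounded distance from a real-valued supremum of $\eps$-affine functions is $\eps'$-convex for some $\eps'$. So Theorem~\ref{thm subgrad} describes the real-valued approximately convex functions completely, up to bounded perturbations.

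\begin{remark}[Both bounds are optimal]
Assume that $G\ne\{1\}$, and let $f$ equal $\eps$ at one point and $0$ elsewhere. Then $f$ is $\eps$-convex, and $\hat f=0$ by~\eqref{bounded diff}. So the error $\eps$ cannot be lowered.

Next, assume that $G$ has a homogeneous quasimorphism which is not a homomorphism, as nonabelian free groups do~\cite{Cal09}. Let $f$ be a multiple of it with defect exactly $\eps>0$. Then $f$ is $\eps$-convex, and by~\eqref{bounded diff} every minorant $q+\alpha$ of $f$ has $q=f$. So the bound on the defect cannot be lowered, even if a larger error is allowed. \qede
\end{remark}

Let $V$ be the real vector space $(G/[G,G])\otimes_\Z\R$, and let $\pi:G\to V$ be the canonical homomorphism.

\begin{cor}[Structure of convex functions]\label{cor structure}
For a function $f:G\to\R$ on any group, the following are equivalent.
\begin{enumerate}
\item $f$ is convex.
\item $f$ is the pointwise maximum of its affine minorants.
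\item $f=h\circ\pi$, where $h:V\to\R$ is convex in the usual sense.
\end{enumerate}
\end{cor}

\begin{proof}
Theorem~\ref{thm subgrad} shows that (1) implies (2), and (3) clearly implies (1). Assume (2). Every affine minorant of $f$ has the form $A\circ\pi$, with $A$ an affine function on $V$. Let $h$ be the supremum of these functions $A$. Then $h$ is convex and $h\circ\pi=f$. Every point of $V$ is a finite sum $\sum_i\lambda_i\pi(x_i)$. It lies in the convex hull of the points $\sum_in_i\pi(x_i)\in\pi(G)$ with $n_i\in\{\lfloor\lambda_i\rfloor,\lfloor\lambda_i\rfloor+1\}$. Hence $h$ is finite everywhere.
\end{proof}

\begin{remark}[Topological groups]
Assume that $G$ is a topological group and that $f$ is bounded above on some nonempty open set. Then every $\eps$-affine minorant $q+\alpha$ of $f$ is continuous. Indeed, translating that set shows that $|q|\le C$ on a symmetric neighbourhood $U$ of $1$, for some $C$. For $y$ in the neighbourhood $\{y\mid x^{-n}y^n\in U\}$ of $x$ we then have $|q(y)-q(x)|\le(C+\eps)/n$. In particular, a real-valued convex function which is bounded above on a nonempty open set is a supremum of continuous affine functions, which is the property taken as a definition in~\cite{SHB24}. \qede
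\end{remark}

\subsection{Fenchel duality}

For $f:G\to(-\infty,\infty]$ and $\varphi:G\to\R$, put
\begin{align*}
f^\star(\varphi)=\sup_{x\in G}\big\{\varphi(x)-f(x)\big\}.
\end{align*}
In the next theorem $f_1$ may take the value $+\infty$. It may therefore encode a constraint which does not descend to any commutative quotient.

\begin{thm}[Fenchel duality]\label{thm fenchel}
Assume that $G_1$ is a semidivisible group, $G_2$ is a group, and $T:G_1\to G_2$ is a homomorphism. Let $f_1:G_1\to(-\infty,\infty]$ be $\delta$-convex and let $f_2:G_2\to\R$ be $\eps$-convex. Define
\begin{align*}
P=\inf_{x\in G_1}\big\{f_1(x)+f_2(Tx)\big\},\qquad
D=\sup_{q\in Q_\eps(G_2)}\big\{-f_1^\star(-q\circ T)-f_2^\star(q)\big\}.
\end{align*}
If $P$ is finite, then $P-\delta-\eps\le D\le P$. If in addition $\delta=\eps=0$, then $P=D$ and the supremum is attained.
\end{thm}

\begin{proof}
The dual objective equals $\inf(f_1+q\circ T)+\inf(f_2-q)$, and so $D\le P$. For the other inequality, define
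\begin{align*}
g(u)=\sup\big\{P-\delta-\eps-f_1(x)~\big|~Tx=u\big\},\qquad u\in G_2,
\end{align*}
with $\sup\emptyset=-\infty$. Then $g\le f_2$, and $g$ is not identically $-\infty$.

Let $m=p^l$, where every element of $G_1$ is a $p$-th power. Assume that $Tx_1\cdots Tx_m=y_1\cdots y_m$, and choose $z\in G_1$ with $z^m=x_1\cdots x_m$. Then $(Tz)^m=y_1\cdots y_m$, so
\begin{align*}
mP\le mf_1(z)+mf_2(Tz)\le\sum_{i=1}^mf_1(x_i)+\sum_{i=1}^mf_2(y_i)+m(\delta+\eps).
\end{align*}
Hence $g$ and $f_2$ satisfy~\eqref{MO}. By Theorem~\ref{thm interpolate}, we have $g\le q+\alpha\le f_2$ for some $q\in Q_\eps(G_2)$ and $\alpha\in\R$. This means that $\inf(f_1+q\circ T)\ge P-\delta-\eps-\alpha$ and $\inf(f_2-q)\ge\alpha$. The dual objective at $q$ is therefore at least $P-\delta-\eps$.
\end{proof}

\begin{cor}[Optimality condition]
Assume that $G$ is semidivisible, $C\subseteq G$ is convex, and $f:G\to\R$ is convex. A point $x\in C$ minimises $f$ over $C$ if and only if there is a homomorphism $\varphi:G\to\R$ such that $x$ minimises $\varphi$ over $C$ and minimises $f-\varphi$ over $G$.
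\end{cor}

\begin{proof}
Sufficiency is clear. For necessity, apply Corollary~\ref{cor sandwich} to the function $g$ which equals $f(x)$ on $C$ and $-\infty$ elsewhere. The resulting affine function $\varphi+\alpha$ is at least $f(x)$ on $C$ and at most $f$ on $G$, with equality in both cases at $x$.
\end{proof}

\section{Stability and subadditive functions}\label{sec scl}

We can now say on which groups approximately convex functions are close to convex ones.

\begin{thm}[Stability of convexity]\label{thm stable}
For a group $G$, the following are equivalent.
\begin{enumerate}
\item Every homogeneous quasimorphism on $G$ is a homomorphism.
\item For every $\eps\ge0$, every $\eps$-convex $f:G\to\R$ is within $\eps/2$ of a convex function.
\item Every $1$-convex $f:G\to\R$ is at bounded distance from a convex function.
\end{enumerate}
\end{thm}

\begin{proof}
Under (1), the function $\hat f+\eps/2$ from Theorem~\ref{thm subgrad} is convex, which gives (2). Clearly (2) implies (3). Assume (3), and let $q\in Q_1(G)$. By Proposition~\ref{prop easy}, $q$ is at bounded distance from a convex function. By Corollary~\ref{cor structure}, that function has an affine minorant $\varphi+\alpha$. Then $\varphi-q$ is bounded above, so $q=\varphi$ by~\eqref{bounded diff}. Scaling gives (1).
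\end{proof}

Condition (1) holds for amenable groups and for $SL_n(\Z)$ with $n\ge3$. It fails for nonabelian free groups and for the group in Example~\ref{ex circle}; see~\cite{Cal09}.

The failure of stability can be measured exactly. For $c\in[G,G]$, let $\mathrm{cl}(c)$ be the least number of commutators with product $c$. The \emph{stable commutator length} of $c$ is $\scl(c)=\lim_n\mathrm{cl}(c^n)/n$. Bavard's duality theorem~\cite{Bav91} states that
\begin{align}\label{bavard}
2\scl(c)=\sup\big\{q(c)~\big|~q\in Q_1(G)\big\}.
\end{align}
We also recall that $\scl([a,b])\le\frac12$, with equality when $G$ is the free group on $a$ and $b$; see~\cite{Bav91,Cal09}.

\begin{cor}[A variational formula]
For every $c\in[G,G]$ with $c\ne1$,
\begin{align*}
\sup\big\{f(c)-f(1)~\big|~f:G\to\R\text{ is $1$-convex}\big\}=2\scl(c)+1.
\end{align*}
\end{cor}

\begin{proof}
Theorem~\ref{thm subgrad} with $x=c$ and $y=1$ gives $f(c)-f(1)\le q(c)+1$ for some $q\in Q_1(G)$. Conversely, given $q\in Q_1(G)$, let $f(1)=0$ and $f(y)=q(y)+1$ for $y\ne1$. Assume that $x^m=y_1\cdots y_m$ and that exactly $r$ of the factors differ from $1$. Then
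\begin{align*}
m\big(f(x)-1\big)\le mq(x)\le\sum_{i=1}^mq(y_i)+r=\sum_{i=1}^mf(y_i).
\end{align*}
So $f$ is $1$-convex, and $f(c)-f(1)=q(c)+1$. Now use~\eqref{bavard}.
\end{proof}

Finally, we return to the subadditive functions in~\eqref{polymath}. The bounds in~\eqref{sharp} below appear in~\cite[Propositions 2.1 and 4.3]{Pol18} with $5$ in place of $2$.

\begin{cor}[Approximately homogeneous subadditive functions]
Assume that $G$ is a group and $\ell:G\to\R$ satisfies~\eqref{polymath}. Then for every $x\in G$ there is $q\in Q_\eps(G)$ with $q\le\ell$ and $q(x)\ge\ell(x)-\eps$. In particular, for $c\in[G,G]$ and $a,b\in G$,
\begin{align}\label{sharp}
\ell(c)\le\big(2\scl(c)+1\big)\eps,\qquad\ell([a,b])\le2\eps.
\end{align}
The first bound is best possible for every $G$ and $c$, and the second for the generators of a free group.
\end{cor}

\begin{proof}
By subadditivity, the limit $\lambda(y)=\lim_n\ell(y^n)/n$ exists and is at most $\ell(y)$. Also $\lambda(y^n)=n\lambda(y)$ for $n\in\N$. Iterating $\ell(y^2)-\eps\ge2(\ell(y)-\eps)$ gives $\lambda\ge\ell-\eps$. If $x^n=y_1\cdots y_m$, then
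\begin{align}\label{lambda}
n\lambda(x)\le\ell(x^n)\le\sum_{i=1}^m\ell(y_i).
\end{align}
Taking $n=m$ shows that $\ell$ is $\eps$-convex.

Fix $x$, and let $g$ equal $\lambda$ on the positive powers of $x$ and $-\infty$ elsewhere. By~\eqref{lambda}, the functions $g$ and $\ell$ satisfy~\eqref{MO}. Theorem~\ref{thm interpolate} gives $q\in Q_\eps(G)$ and $\alpha\in\R$ such that
\begin{align*}
n\lambda(x)\le nq(x)+\alpha,\qquad nq(y)+\alpha\le n\ell(y)
\end{align*}
for all $n\in\N$ and $y\in G$. Letting $n\to\infty$ proves the first assertion, and~\eqref{sharp} then follows from~\eqref{bavard}. For sharpness, note that $|q|+\eps$ satisfies~\eqref{polymath} for every $q\in Q_\eps(G)$, and use~\eqref{bavard} again.
\end{proof}

\section{Conclusion}

For real-valued convex functions on groups, the commutativity assumed in~\cite{BG18} is no restriction, since every such function comes from a commutative quotient. For real-valued approximately convex functions, all that is new in the noncommutative case is accounted for by quasimorphisms, up to a bounded error.

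We have no comparable description of convex sets. In Example~\ref{ex circle}, the set $\{\kappa\le k\}$ and its complement are both convex, although the group has no nonzero homomorphism to $\R$. We do not know whether every countable group which can be partitioned into two nonempty convex sets acts nontrivially on the line by increasing homeomorphisms.

\end{document}
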